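# Very high voltage direct current networks: an elementary proof of the expansion of the optimal power flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of losses in a connected direct current network whose reference voltage tends to infinity, the voltage bounds being compatible with the reference value. Bonnans proved that, under directional qualification, the solution is unique and has a first-order expansion. He also proved that, under a linear independence hypothesis, the solution and multiplier are analytic in the small parameter. We give a short proof of both results that uses no perturbation theory. After a rescaling, the solution is obtained by maximizing an explicit dual function over a compact set, and analyticity follows from the implicit function theorem. A separate argument shows that directional qualification suffices for the analyticity of the solution and optimal value.

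**Key-words:** Electrical networks, optimal power flow, asymptotic analysis, Lagrangian duality, expansion of solutions.

**AMS subject classifications.** 90C31, 90C20, 49K40

## 1. Introduction

In the optimal power flow problem, one chooses the voltages and power injections of a network, within given bounds, so as to make the losses as small as possible. The problem is not convex, even with direct current. Bonnans [3] studied the direct current case when the reference voltage is $V^R/\sqrt\varepsilon$ and $\varepsilon\downarrow0$. His main results are the first-order expansion [3, Theorem 6.2] and the analytic expansion [3, Theorem 6.4] of the solution. This paper gives an elementary proof of both, under the same hypotheses.

The limit problem of [3] is in general not qualified. For this reason the original proof relies on the directional perturbation theory of nonlinear programs [1], [4], [14], which it combines with an expansion theorem for strongly regular problems [5]. We know of no other proof in the literature.

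Our proof divides the deviation of the voltage from its reference value by $\varepsilon$. This gives a strictly convex quadratic program whose constraints are perturbed by $\varepsilon$ times quadratic forms. For bounded multipliers and small $\varepsilon$, the Lagrangian is still strictly convex. We maximize its minimum over a large ball of multipliers, and check that the maximum is not reached on the bounding sphere. This one step provides the solution, its global uniqueness and the bound on the multipliers. We need no preliminary existence result, no multiplier rule, no second-order optimality theory and no stability theorem such as [11]. Beyond elementary calculus, the only tool is the analytic implicit function theorem.

The ingredients are classical. The dual function of a locally convex Lagrangian is studied in [13], and the estimate of multipliers by a strictly feasible point is the usual Slater bound (see [16]). The implicit function theorem is applied to optimality systems in [7], and without strict complementarity in [10]. The closest work in method is [6], where convexity of the Lagrangian certifies global optimality for perturbed quadratic programs with equality constraints. Duality and convex relaxation were applied to optimal power flow in [12]. They were used to prove uniqueness in direct current networks in [8] and [15], under hypotheses different from ours. Our contribution is to let the dual problem construct the solution, which makes the general theory unnecessary.

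The paper is organized as follows. Section 2 states the problem, and section 3 gives the scaling and the hypotheses. Section 4 contains the two arguments on which the proof rests. In section 5 we deduce the theorems of [3]. Section 6, which is not needed for these theorems, removes the linear independence hypothesis from the analyticity of the solution. Section 7 returns to the physical variables.

**Table of notations**

- $\mathcal S=\{1,\dots,n\}$: the nodes other than the reference node $0$.
- $V_k$, $P_k$: voltage and injected power at node $k$.
- $Y_{kl}$: admittance of the line between $k$ and $l$.
- $v(\mathcal P)$: optimal value of a problem $(\mathcal P)$.
- $\|\mu\|=\sum_i|\mu_i|$.

A function of $\varepsilon\ge0$ is called *analytic* if it is the sum of a convergent power series on some interval $[0,\varepsilon_1]$, $\varepsilon_1>0$.

## 2. Setting of the problem

The admittances satisfy $Y_{kl}=Y_{lk}\ge0$. The network is connected, as is tacitly assumed in [3]. Define the symmetric matrix $Z$, indexed by $\{0\}\cup\mathcal S$, by $(ZV)_k=\sum_lY_{kl}(V_k-V_l)$. The losses are
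$$V^\top ZV=\sum_{k<l}Y_{kl}(V_k-V_l)^2,$$
and they vanish only when $V$ is constant. Hence the block $A$ of $Z$ indexed by $\mathcal S$ is positive definite.

We are given $V^R>0$ and bounds $V^\flat\le V^\sharp$, $P^\flat\le P^\sharp$. Lower bounds may equal $-\infty$ and upper bounds may equal $+\infty$. For $\varepsilon>0$, the problem is
$$(\mathcal P_\varepsilon)\qquad \operatorname*{Min}_{V,P}\ \tfrac12V^\top ZV;\quad ZV-P/V=0;\quad V_0=\frac{V^R}{\sqrt\varepsilon};\quad \frac{V^\flat}{\sqrt\varepsilon}\le V\le\frac{V^\sharp}{\sqrt\varepsilon};\quad P^\flat\le P\le P^\sharp .$$
The *power equation* $ZV-P/V=0$ and the bounds are imposed componentwise on $\mathcal S$. Infinite bounds are omitted, and two equal bounds count as one equality constraint.

## 3. The very high voltage approximation

In the variables $\tilde V=\sqrt\varepsilon\,V$ and $\tilde P=\varepsilon P$, the problem reads
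$$(\tilde{\mathcal P}_\varepsilon)\qquad \operatorname*{Min}_{\tilde V,\tilde P}\ \tfrac12\tilde V^\top Z\tilde V;\quad Z\tilde V-\tilde P/\tilde V=0;\quad \tilde V_0=V^R;\quad V^\flat\le\tilde V\le V^\sharp;\quad \varepsilon P^\flat\le\tilde P\le\varepsilon P^\sharp,$$
and $v(\tilde{\mathcal P}_\varepsilon)=\varepsilon\,v(\mathcal P_\varepsilon)$. As in [3], we assume
$$(H1)\qquad V^\flat_k\le V^R\le V^\sharp_k\quad\text{and}\quad V^\flat_k<V^\sharp_k,\qquad k\in\mathcal S.$$
For $\varepsilon=0$ (infinite bounds remaining infinite), the point $(\tilde V^0,\tilde P^0)=(V^R,0)$ is feasible, and it is the only feasible point with zero cost. It is therefore the solution, and $v(\tilde{\mathcal P}_0)=0$.

Linearizing the constraints at this point gives the subproblem
$$(SP)\qquad\begin{cases}\displaystyle\operatorname*{Min}_{dV,dP}\ \tfrac12\,dV^\top Z\,dV;\quad Z\,dV=dP/V^R\ \text{on }\mathcal S;\quad dV_0=0;\quad P^\flat\le dP\le P^\sharp;\\[2mm] dV_k\ge0\ \text{ if }V_k^\flat=V^R;\qquad dV_k\le0\ \text{ if }V_k^\sharp=V^R.\end{cases}$$
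When feasible, $(SP)$ has a unique solution $(\overline{dV},\overline{dP})$, because $A$ is positive definite. We use one or the other of the following hypotheses.

$(DQ)$ Problem $(SP)$ has a feasible point at which all its inequality constraints are strict.

$(H2)$ Problem $(SP)$ is feasible, and the gradients of its active constraints at $(\overline{dV},\overline{dP})$ are linearly independent.

Directional qualification of $(\tilde{\mathcal P}_0)$, in the sense of [9] and [3], consists by definition of $(DQ)$ and the independence of the gradients of the equality constraints. Hypothesis $(H2)$ is that of [3].

## 4. Mathematical tools

In this section $A$ is any symmetric positive definite matrix. We consider
$$(R_\varepsilon)\qquad \operatorname*{Min}_{u\in\mathbb R^n}\ f(u):=\tfrac12u^\top Au;\qquad g_i(u,\varepsilon)=0,\ i\in E;\qquad g_i(u,\varepsilon)\le0,\ i\notin E,$$
where $E\subset\{1,\dots,m\}$ and
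$$g_i(u,\varepsilon)=G_iu-b_i+\tfrac\varepsilon2\,u^\top Q_iu,\qquad i=1,\dots,m.$$
The $G_i$ are the rows of a matrix $G$, and the $Q_i$ are arbitrary symmetric matrices. A feasible point of $(R_0)$ is *regular* if the rows $G_i$ of the constraints active at that point, equalities included, are linearly independent.

The Lagrangian, its Hessian in $u$, and the cone of admissible multipliers are
$$L(u,\mu,\varepsilon)=f(u)+\mu^\top g(u,\varepsilon),\qquad H(\mu,\varepsilon)=A+\varepsilon\sum_i\mu_iQ_i,\qquad K=\{\mu\in\mathbb R^m;\ \mu_i\ge0,\ i\notin E\}.$$
We call $(u,\mu)$ a *KKT pair*, and $\mu$ a multiplier associated with $u$, if $u$ is feasible, $\mu\in K$, $\mu_ig_i(u,\varepsilon)=0$ for all $i$, and $\nabla_uL(u,\mu,\varepsilon)=0$. Since $L$ is quadratic in $u$, such a pair satisfies
$$L(w,\mu,\varepsilon)=f(u)+\tfrac12(w-u)^\top H(\mu,\varepsilon)(w-u)\qquad\text{for all }w.\tag{1}$$

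**THEOREM 4.1.** *Assume that $(R_0)$ has a regular point. Then there exist $\varepsilon_0,M>0$ such that, for $0\le\varepsilon\le\varepsilon_0$:*

*(i) $(R_\varepsilon)$ has a unique solution $u^\varepsilon$, and every KKT pair $(u,\mu)$ with $\|\mu\|\le M$ satisfies $u=u^\varepsilon$;*

*(ii) multipliers associated with $u^\varepsilon$ exist, and all of them satisfy $\|\mu\|<M$.*

*Moreover, $u^\varepsilon\to u^0$ as $\varepsilon\downarrow0$.*

*Proof. Choice of the constants.* Let $\hat u$ be regular, and let $\sigma\in\{-1,1\}^m$ be such that $\sigma_i=1$ for $i\notin E$. Choose $d$ with $G_id=-\sigma_i$ for all $i$ active at $\hat u$. For small $s>0$, the point $w^\sigma=\hat u+sd$ satisfies $\sigma_ig_i(w^\sigma,0)<0$ for every $i$. As there are finitely many $\sigma$, there exist $C,\delta,\varepsilon_0>0$ such that $f(w^\sigma)\le C$ and $\sigma_ig_i(w^\sigma,\varepsilon)\le-\delta$ for all $\sigma$, all $i$ and $0\le\varepsilon\le\varepsilon_0$. Each $\mu\in K$ satisfies $\mu_i=\sigma_i|\mu_i|$ for one of these $\sigma$, whence
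$$\inf_wL(w,\mu,\varepsilon)\le C-\delta\|\mu\|.\tag{2}$$

Fix $M>C/\delta$ and set $B=\{\mu\in K;\ \|\mu\|\le M\}$. Reduce $\varepsilon_0$ so that $H$ is positive definite on $B\times[0,\varepsilon_0]$. On a neighborhood of this set, the only critical point of $L(\cdot,\mu,\varepsilon)$ is its minimizer
$$U(\mu,\varepsilon)=-H(\mu,\varepsilon)^{-1}G^\top\mu,$$
a rational function. Let $D(\mu,\varepsilon)=L(U(\mu,\varepsilon),\mu,\varepsilon)$ be the minimum value. By (2),
$$\mu\in B\ \text{ and }\ D(\mu,\varepsilon)\ge0\quad\Longrightarrow\quad\|\mu\|<M.\tag{3}$$

*Existence of a KKT pair.* Let $\mu$ maximize $D(\cdot,\varepsilon)$ over the compact set $B$, and put $u=U(\mu,\varepsilon)$. Since $D(0,\varepsilon)=0$, (3) gives $\|\mu\|<M$, so $\mu$ is a local maximizer over $K$. Thus $\partial D/\partial\mu_i$ vanishes if $i\in E$ or $\mu_i>0$, and is nonpositive otherwise. But $\partial D/\partial\mu_i=g_i(u,\varepsilon)$, because $\nabla_uL=0$ at $u$. Hence $(u,\mu)$ is a KKT pair.

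*Conclusion.* Let $(u,\mu)$ be any KKT pair with $\mu\in B$. For feasible $w\ne u$, (1) gives
$$f(w)\ge L(w,\mu,\varepsilon)>f(u).$$
This proves (i). Also $D(\mu,\varepsilon)=f(u)\ge0$, so $\|\mu\|<M$ by (3). The multipliers associated with $u^\varepsilon$ therefore form a convex set that contains a point of norm less than $M$ and no point of norm $M$. This proves (ii).

Finally, $u^\varepsilon$ lies in the compact set $U(B\times[0,\varepsilon_0])$. Any limit point of the pairs $(u^\varepsilon,\mu)$ as $\varepsilon\downarrow0$ is a KKT pair of $(R_0)$ with multiplier in $B$. By (i), its first component is $u^0$. □

**THEOREM 4.2.** *Assume that $(R_0)$ is feasible and that its solution $u^0$ is regular. Then, for small $\varepsilon\ge0$, a unique multiplier $\mu^\varepsilon$ is associated with $u^\varepsilon$, and $\varepsilon\mapsto(u^\varepsilon,\mu^\varepsilon)$ is analytic.*

*Proof.* Theorem 4.1 applies. For small $\varepsilon$, the constraints active at $u^\varepsilon$ are among those active at $u^0$, and their gradients remain independent. So $\mu^\varepsilon$ is unique. Its limit points are multipliers associated with $u^0$, hence $\mu^\varepsilon\to\mu^0$.

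Choose a sequence $\varepsilon_j\downarrow0$ along which the set $J$ of active constraints is constant. The system
$$g_i(U(\mu,\varepsilon),\varepsilon)=0,\ i\in J;\qquad \mu_i=0,\ i\notin J,\tag{4}$$
is satisfied by $(\mu^{\varepsilon_j},\varepsilon_j)$, hence by $(\mu^0,0)$. At $\varepsilon=0$, the Jacobian of the first group of equations with respect to $\mu_J$ is $-G_JA^{-1}G_J^\top$, which is invertible by regularity. By the analytic implicit function theorem, the solutions of (4) near $(\mu^0,0)$ form the graph of an analytic function $\mu(\varepsilon)$. In particular, $\mu(\varepsilon_j)=\mu^{\varepsilon_j}$ for large $j$.

Put $u(\varepsilon)=U(\mu(\varepsilon),\varepsilon)$. For $i\notin E$, the analytic functions $\mu_i(\varepsilon)$ and $-g_i(u(\varepsilon),\varepsilon)$ are nonnegative at $\varepsilon_j$ for large $j$. An analytic function is either identically zero or has, for small $\varepsilon>0$, the sign of its first nonzero coefficient. These functions are therefore nonnegative for all small $\varepsilon\ge0$. Together with (4), this shows that $(u(\varepsilon),\mu(\varepsilon))$ is a KKT pair. As $\|\mu(\varepsilon)\|<M$ for small $\varepsilon$, this pair is $(u^\varepsilon,\mu^\varepsilon)$. □

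## 5. Expansion of the solution and multipliers

We return to the network, with $A$ as in section 2. For $\varepsilon>0$, the power equation and the condition $\tilde V_0=V^R$ are solved by
$$\tilde V=V^R+\varepsilon u,\qquad \tilde P=\varepsilon\,p(u,\varepsilon),\qquad p_k(u,\varepsilon):=(V^R+\varepsilon u_k)(Au)_k,\tag{5}$$
where $u\in\mathbb R^n$ is extended by $u_0=0$ and all $\tilde V_k$ are nonzero. The cost becomes $\varepsilon^2f(u)$. We discard the conditions $\tilde V_k\ne0$ and the voltage bounds different from $V^R$. The remaining constraints are
$$P^\flat\le p(u,\varepsilon)\le P^\sharp;\qquad u_k\ge0\ \text{ if }V^\flat_k=V^R;\qquad u_k\le0\ \text{ if }V^\sharp_k=V^R.\tag{6}$$
Minimizing $f$ subject to (6) is a problem of the form $(R_\varepsilon)$. Moreover, $(R_0)$ is $(SP)$ after elimination of $dV_0=0$ and $dP=p(u,0)$. Hence, if $(SP)$ is feasible,
$$u^0=\overline{dV},\qquad p(u^0,0)=\overline{dP},\qquad f(u^0)=v(SP).\tag{7}$$

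Under $(DQ)$, there is a feasible point of $(R_0)$ at which only the equalities are active. Their gradients are distinct rows of the invertible matrix $V^RA$, so this point is regular. Under $(H2)$, the point $u^0$ is regular, since eliminating variables by means of linear equality constraints preserves the independence of the other active gradients. In both cases Theorem 4.1 applies.

**LEMMA 5.1.** *Assume $(H1)$, and either $(DQ)$ or $(H2)$. For small $\varepsilon>0$, the unique solution $(\tilde V^\varepsilon,\tilde P^\varepsilon)$ of $(\tilde{\mathcal P}_\varepsilon)$ is given by (5) with $u=u^\varepsilon$. Its multipliers are obtained from the multipliers $\mu$ associated with $u^\varepsilon$ as follows. The discarded bounds have multiplier $0$, and the retained bounds have multiplier $\eta=\varepsilon\mu$. The power equation and the constraint $\tilde V_0=V^R$ have multipliers*
$$\lambda_k=\tilde V_k^\varepsilon\,\pi_k\quad(k\in\mathcal S),\qquad\lambda_0=-\sum_{k\in\mathcal S}Z_{0k}(\varepsilon u^\varepsilon_k+\lambda_k),\tag{8}$$
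*where $\pi_k$ is the signed sum of the multipliers of the power bounds at node $k$.*

*Proof.* Problem $(R_\varepsilon)$ is a relaxation of $(\tilde{\mathcal P}_\varepsilon)$. Since $u^\varepsilon$ is bounded, $V^R+\varepsilon u^\varepsilon\to V^R$, so the discarded conditions hold strictly for small $\varepsilon$. This gives the solution, and shows that the discarded bounds have zero multipliers.

Write the retained bounds by means of functions $h_i(\tilde V,\tilde P)$ that become $\varepsilon g_i$ under (5). The Lagrangian of $(\tilde{\mathcal P}_\varepsilon)$ is
$$\tfrac12\tilde V^\top Z\tilde V+\lambda_0(\tilde V_0-V^R)+\sum_{k\in\mathcal S}\lambda_k\big((Z\tilde V)_k-\tilde P_k/\tilde V_k\big)+\eta^\top h(\tilde V,\tilde P).$$
Stationarity in $\tilde P$ and $\tilde V_0$ is exactly (8), with $\pi=\nabla_{\tilde P}(\eta^\top h)$. Under (5), this Lagrangian becomes $\varepsilon^2L(u,\eta/\varepsilon,\varepsilon)$. By the chain rule, when (8) holds, stationarity in the other $\tilde V_k$ is equivalent to $\nabla_uL(u^\varepsilon,\eta/\varepsilon,\varepsilon)=0$. The sign and complementarity conditions are the same in the two problems. □

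The next two statements are Theorems 6.2 and 6.4 of [3].

**THEOREM 5.2.** *Assume $(H1)$ and $(DQ)$. For small $\varepsilon>0$, problem $(\tilde{\mathcal P}_\varepsilon)$ has a unique solution, and*
$$v(\tilde{\mathcal P}_\varepsilon)=v(\tilde{\mathcal P}_0)+\varepsilon^2v(SP)+o(\varepsilon^2),\qquad(\tilde V^\varepsilon,\tilde P^\varepsilon)=(\tilde V^0,\tilde P^0)+\varepsilon(\overline{dV},\overline{dP})+o(\varepsilon).$$
*The set of associated multipliers is nonempty and contained in a ball of center $0$ and radius $O(\varepsilon)$. In particular, it is uniformly bounded and converges to $0$.*

*Proof.* By Lemma 5.1, the solution is $(V^R+\varepsilon u^\varepsilon,\varepsilon p(u^\varepsilon,\varepsilon))$ and the value is $\varepsilon^2f(u^\varepsilon)$. The expansions follow from $u^\varepsilon\to u^0$ and (7). The assertion on the multipliers follows from Theorem 4.1(ii), the relation $\eta=\varepsilon\mu$ and (8). □

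**THEOREM 5.3.** *Assume $(H1)$ and $(H2)$. For small $\varepsilon>0$, problem $(\tilde{\mathcal P}_\varepsilon)$ has a unique solution and a unique multiplier. The solution, the optimal value and the multiplier (extended by $0$ at $\varepsilon=0$) are analytic functions of $\varepsilon$.*

*Proof.* By Lemma 5.1, they are polynomials in $(\varepsilon,u^\varepsilon,\mu^\varepsilon)$. Apply Theorem 4.2. □

## 6. Analyticity without linear independence

The proof of the theorems of [3] is now complete. We add a result that we have not found in the literature. It uses one further tool, the *curve selection lemma* [2, Proposition 8.1.13]: if $a$ lies in the closure of a semialgebraic set $\Sigma\subset\mathbb R^d$, there is a real analytic map $\gamma:(-1,1)\to\mathbb R^d$ with $\gamma(0)=a$ and $\gamma(t)\in\Sigma$ for $0<t<1$.

**THEOREM 6.1.** *If $(R_0)$ has a regular point, then $\varepsilon\mapsto u^\varepsilon$ is analytic. Consequently, under $(H1)$ and $(DQ)$, the solution and the optimal value of $(\tilde{\mathcal P}_\varepsilon)$ are analytic functions of $\varepsilon$.*

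*Proof.* Let $\Sigma$ be the set of $(\varepsilon,u,\mu)$ such that $0<\varepsilon\le\varepsilon_0$, $\mu\in B$, and $(u,\mu)$ is a KKT pair of $(R_\varepsilon)$. It is semialgebraic and bounded. By Theorem 4.1, its closure contains a point with $\varepsilon=0$. Select a curve at that point. Its first component is $t^Ne(t)$, with $N\ge1$ and $e(0)>0$.

Take $t\,e(t)^{1/N}$ as the new parameter. We obtain convergent real power series $u(t),\mu(t)$ that form a KKT pair for $\varepsilon=t^N$ when $t>0$ is small. For these $t$ we have $u(t)=u^\varepsilon$. It remains to show that every exponent in $u(t)$ is a multiple of $N$.

For each $i$, one of the two series $\mu_i(t)$ and $g_i(u(t),t^N)$ is identically zero, since their product is. This property and the equation $\nabla_uL=0$ persist for complex $t$. Let $\zeta=e^{2\pi\sqrt{-1}/N}$, and write
$$(u,\mu)=(u(t),\mu(t)),\qquad(u',\mu')=(u(\zeta t),\mu(\zeta t)).$$
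Both pairs correspond to $\varepsilon=t^N$, and both $\mu^\top g$ and $\mu'^\top g$ vanish at $u$ and at $u'$. The algebraic identity (1) therefore holds for each pair. Apply it to $(u,\mu)$ with $w=u'$, and to $(u',\mu')$ with $w=u$. Adding the two relations gives
$$(u-u')^\top\big[H(\mu,t^N)+H(\mu',t^N)\big](u-u')=0.$$

Suppose that $u(t)$ has a nonzero term whose exponent is not a multiple of $N$, and let $ct^k$ be the first one. Then the left-hand side equals
$$2(1-\zeta^k)^2(c^\top Ac)\,t^{2k}+O(t^{2k+1}).$$
Since $c$ is real and nonzero and $\zeta^k\ne1$, this is not identically zero, a contradiction. The last assertion follows from Lemma 5.1. □

## 7. Return to the physical variables

Undoing the scaling of section 3 in Theorem 5.2 gives the following.

**THEOREM 7.1.** *Assume $(H1)$ and $(DQ)$. For small $\varepsilon>0$, problem $(\mathcal P_\varepsilon)$ has a unique solution $(V^\varepsilon,P^\varepsilon)$, and*
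$$v(\mathcal P_\varepsilon)=\varepsilon\,v(SP)+o(\varepsilon),\qquad V^\varepsilon=\frac{V^R}{\sqrt\varepsilon}+\sqrt\varepsilon\,\overline{dV}+o(\sqrt\varepsilon),\qquad P^\varepsilon=\overline{dP}+o(1).$$

By Theorem 6.1, the three remainders are in fact $O(\varepsilon^2)$, $O(\varepsilon^{3/2})$ and $O(\varepsilon)$.

**Concluding Remark.** In [3, Theorem 7.1], the last remainder is printed as $o(\varepsilon)$. This is a misprint, since the order $O(\varepsilon)$ cannot be improved. Take the path $0$–$1$–$2$ with unit admittances, $V^R=1$, $P_2=-1$, and no other bound. Hypotheses $(H1)$, $(DQ)$ and $(H2)$ hold. With $j=u_1-u_2$, problem $(R_\varepsilon)$ consists in minimizing $\frac12(u_1^2+j^2)$ subject to $(1+\varepsilon u_1-\varepsilon j)j=1$. The optimality system gives $u_1=\varepsilon+o(\varepsilon)$ and $j=1+\varepsilon+o(\varepsilon)$. Therefore
$$P_1^\varepsilon=(1+\varepsilon u_1)(u_1+j)=1+2\varepsilon+o(\varepsilon).$$
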